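# How far event triggering can outperform persistent coupling in pinned networks with Markovian switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Han and Chen showed that event-triggered diffusion and pinning stabilize a Markovian switching network under the matrix inequality used for persistent coupling. We determine, up to absolute constants, how much any other triggering rule can gain. We treat undirected networks with identity inner coupling, $m$ nodes and $N$ modes. The margin of a rule is the supremum of the one-sided Lipschitz constants for which it stabilizes all QUAD node dynamics in mean square. The dynamics may vary with time and have no prescribed Lipschitz bound, and rules may not anticipate their future. Without switching, no rule exceeds the margin given by the matrix inequality. The largest possible gain is of order $m^2$ for reversible switching, and of order $Nm^2$ for general switching. The upper bounds come from a monotone comparison system that limits every rule. Both orders are attained on a path, at large coupling strength, by a local Zeno-free rule in which some nodes briefly ignore their triggers.

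**Keywords:** pinning control; event-triggered rule; Markovian switching; QUAD condition; converse theorem

## 1. Introduction

Pinning control steers a network to a target trajectory by applying feedback at a few nodes. In an event-triggered implementation, each node computes its input from samples that it holds between events. The usual analysis treats the sampling error as a disturbance and shows that a stability condition for persistent coupling survives it.

Closest to the present work, Han, Lu, Li and Chen [1] gave a matrix inequality for mean-square pinning when both the graph and the pinned set follow a Markov chain. Lu, Han and Chen [2] showed that the same inequality suffices under event triggering. Further sufficient conditions cover time-varying graphs [3], fast Markovian switching [4] and heterogeneous nodes [5]. Comparisons and lower bounds for event-based control, such as [6, 7, 8], concern quadratic costs or communication rates. These works do not say how much instability the best choice of event times can tolerate.

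Two other works supply ideas that we use. Nedić, Olshevsky, Ozdaglar and Tsitsiklis [9] proved a tight quadratic convergence time for doubly stochastic averaging on switching graphs, and we adapt their argument with sorted gaps. Xu et al. [10] observed that neighbors cut off from the leader contaminate well-synchronized nodes, and they remove such links from the protocol. Our example prevents contamination through event times alone.

We compare three margins. The margin $\alpha_L$ is certified by the matrix inequality of [1, 2], $\alpha_P$ is the true margin of persistent coupling, and $\alpha_E$ is that of the best non-anticipating, Zeno-free rule. All three refer to undirected graphs, identity inner coupling and the whole QUAD class. We prove $\alpha_L\le\alpha_P\le2\alpha_L$, together with the following bounds, which hold for both $\alpha_E/\alpha_L$ and $\alpha_E/\alpha_P$.

| Switching | Upper bound for every network | Lower bound on a path, as the coupling strength tends to infinity |
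|---|---|---|
| none | $1$ | $1$ |
| reversible | $4m(m+1)$ | $(m^2-4)/12$, with two modes |
| general | $43Nm(m+1)$ | $N(m^2-4)/24$ |

In the two switching examples, $m\ge4$ and $N$ are even. To our knowledge, neither the converse bound nor this separation has appeared before.

Section 2 sets up the problem. Section 3 proves a barrier for all rules, and Section 4 evaluates it. Section 5 constructs the examples. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2. Problem formulation

Let $\sigma_t$ be an irreducible Markov chain on $\{1,\dots,N\}$ with generator $Q=[q_{uu'}]$, started from its stationary law $\pi$. In mode $u$, let $L(u)$ be the Laplacian of an undirected unweighted graph on $m$ nodes, and let $D(u)$ be the diagonal indicator matrix of the pinned set. Given gains $c,\epsilon>0$, put
$$H(u)=L(u)+\epsilon D(u),\qquad K=c\max_{u,i}\sum_j|H_{ij}(u)|.$$
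We assume that $\sum_uH(u)$ is positive definite. Equivalently, the union graph joins each node to a node that is pinned in some mode.

The target satisfies $\dot s=f(s,t)$, and $\hat x_i=x_i-s$. The model of [2], with identity inner coupling, is
$$\dot x_i(t)=f(x_i(t),t)-c\sum_jH_{ij}(\sigma_t)\,\hat x_j(\tau_i(t)).\tag{1}$$
Here $\tau_i(t)\le t$ is the latest event time of node $i$, and $0$ is an event time of every node. *Persistent coupling* means $\tau_i(t)=t$. Norms are Euclidean. Inequalities and positive parts of vectors are taken entrywise.

**Definition 1.** For $a>0$, the class $\mathcal Q_a$ consists of all continuous maps $f:\mathbb R^n\times[0,\infty)\to\mathbb R^n$, in any dimension $n$, such that
$$(x-x')^\top[f(x,t)-f(x',t)]\le a\|x-x'\|^2.$$
In the notation of [2], this is $\mathrm{QUAD}(I,\alpha I,\alpha-a)$.

**Definition 2.** The system is *stable* if, for all initial data, there are $M,\delta>0$ with $\mathbb E\|\hat x(t)\|^2\le Me^{-\delta t}$ for all $t\ge0$.

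**Definition 3.** A *rule* assigns event times to each choice of $f$, initial data and path of $\sigma$, measurably in the path. It must produce finitely many events in bounded time. It must also be non-anticipating: two maps $f$ that agree on $\mathbb R^n\times[0,t)$ produce the same events in $[0,t)$.

A rule may be centralized, monitor all states continuously, and know the whole future of $\sigma$.

For a fixed network, including its gains, we define:

- $\alpha_P$, the supremum of $a$ such that persistent coupling is stable for all $f\in\mathcal Q_a$;
- $\alpha_E$, the supremum of $a$ such that some rule makes (1) stable for all $f\in\mathcal Q_a$;
- $\alpha_L$, the supremum of $\alpha$ for which there are positive definite diagonal matrices $P(u)$ with
$$\{P(u)[\alpha I-cH(u)]\}^{sym}+\tfrac12\sum_{u'}q_{uu'}P(u')\preceq0\quad\text{for all }u.\tag{2}$$

Write
$$z_i(t)=\sum_jH_{ij}(\sigma_t)[\hat x_j(t)-\hat x_j(\tau_i(t))].$$
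Under the *threshold rule* with parameter $b>0$, node $i$ samples when $\|z_i(t)\|$ reaches $e^{-bt}$, and whenever its own links or pin change.

This rule is Zeno-free. Indeed, for any event times, Gronwall's inequality gives
$$\max_i\|\hat x_i(t)\|\le e^{(a+K)t}\max_i\|\hat x_i(0)\|.\tag{3}$$
Velocities are therefore bounded on bounded time intervals. On such an interval, the time that $z_i$ needs to travel from $0$ to the threshold is bounded below.

Suppose that (2) holds for some $\alpha>a$ and that $f\in\mathcal Q_a$. Then persistent coupling is stable [1, Theorem 1], and so is (1) whenever the events keep all $\|z_i(t)\|\le e^{-bt}$ [2, Theorem 1(2)]. Hence
$$\alpha_L\le\alpha_P,\qquad\alpha_L\le\alpha_E.\tag{4}$$

Let $\Phi(t)$ be the fundamental matrix of $\dot z=-cH(\sigma_t)z$. On families of vectors $p(u)\in\mathbb R^m$, define
$$(\mathcal Kp)(u)=-cH(u)p(u)+\sum_{u'}q_{uu'}p(u').$$
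This operator generates a random walk on the switching graph that is killed at pinned nodes. Killing is accessible from every state, so the spectral abscissa of $\mathcal K$ is $-\lambda$ for some $\lambda>0$.

**Lemma 1.** $\lambda/2\le\alpha_L\le\alpha_P\le\lambda$.

*Proof.* The backward equation gives $\mathbb E[\Phi(t)^\top\mathbf1\mid\sigma_0=u]=(e^{t\mathcal K}\mathbf1)(u)$. The sum of the entries of a nonnegative matrix is at least its spectral radius, so
$$\mathbb E\,\mathbf1^\top\Phi(t)\mathbf1\ge(\min_u\pi_u)e^{-\lambda t}.\tag{5}$$
Taking $f(x)=ax$ and $\hat x(0)=\mathbf1$ gives $\alpha_P\le\lambda$.

For $0<\mu<\lambda$, the vector $p=\int_0^\infty e^{t(\mathcal K+\mu I)}\mathbf1\,dt$ satisfies
$$p>0,\qquad\mathcal Kp\le-\mu p.\tag{6}$$
Take $P(u)=\operatorname{diag}p(u)$ and $\alpha=\mu/2$. If $z^2$ denotes the entrywise square, then $2z_i(Hz)_i\ge(Hz^2)_i$. By symmetry of $H$, twice the quadratic form in (2) is therefore at most
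$$\sum_iz_i^2\,[\mu p(u)+(\mathcal Kp)(u)]_i\le0.$$
Thus $\alpha_L\ge\lambda/2$. The middle inequality is in (4). ∎

## 3. Arbitrary monitoring

The idea is to choose node dynamics that rotate quickly and irregularly. A held input then has almost no average effect. Event times allow a node to switch its input off, but not to amplify or reverse it. The best remaining strategy is to accept the input exactly when it reduces the node's error. This leads to the system
$$\dot y=-c\,(H(\sigma_t)y)^+,\qquad y(0)=\mathbf1,\tag{7}$$
and to the exponent
$$\alpha_B=\limsup_{t\to\infty}\Big(-\frac1{2t}\ln\mathbb E\|y(t)\|^2\Big).$$

For an interval $I$ with $K|I|\le1$, define the Euler map
$$\Pi_I(z)=z-c\int_I(H(\sigma_t)z)^+dt.$$
Each coordinate is an average of minima of linear forms with nonnegative coefficients. Thus $\Pi_I$ is order preserving and positively homogeneous. The flow of (7) inherits these properties, and $e^{-Kt}\le y_i(t)\le1$.

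Given a smooth curve of unit vectors $v(t)\in\mathbb R^n$ and a smooth function $\kappa(t)>0$, put
$$f(x,t)=A(t)x,\qquad A=aI+\dot vv^\top-v\dot v^\top-\kappa(I-vv^\top).\tag{8}$$
Then $f\in\mathcal Q_a$. We use the target $s\equiv0$ and the initial data $x_i(0)=v(0)$.

**Lemma 2.** There are a function $\kappa$ and numbers $h_k$, $k\ge1$, depending only on $a$ and the network, with $1/h_k\in\mathbb N$ and the following property. Divide $[k-1,k]$ into cells of length $h_k$. Fix a path of $\sigma$, a curve $v$, locally finite event times and an integer $T\ge1$. Suppose that, for each $k\le T$, each cell $I=[t_0,t_0+h_k]$ of $[k-1,k]$ satisfies
$$\Big\|\int_{t_0}^t1_{\{\sigma_r=u\}}v(r)\,dr\Big\|\le h_k^2\quad\text{for all }u\text{ and }t\in I,\tag{9}$$
$$\int_I1_{\{\sigma_r=u\}}v(r)^\top v(\tau_i(r))\,dr\ge-h_k^2\quad\text{for all }u,i.\tag{10}$$
Then the solution of (1), (8) satisfies $\|\hat x(T)\|\ge\frac12e^{aT}\|y(T)\|$.

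*Proof.* Write $X_i=e^{-at}x_i=\xi_iv+\zeta_i$ with $\zeta_i\perp v$, and set
$$U_i(t)=-ce^{-a(t-\tau_i(t))}\sum_jH_{ij}(\sigma_t)X_j(\tau_i(t)).$$
By (3), $\|X_i\|\le e^{Kt}$ and $\|U_i\|\le Ke^{Kt}$. Differentiation gives
$$\dot\xi_i=v^\top U_i,\qquad\tfrac12\tfrac d{dt}\|\zeta_i\|^2=-\kappa\|\zeta_i\|^2+\zeta_i^\top U_i.$$
For any choice of the $h_k$, take a smooth decreasing $\eta>0$ with $\eta\le h_k^2$ on $[k-1,k]$. The choice $\kappa=(Ke^{Kt}-\dot\eta)/\eta$ ensures $\|\zeta_i\|\le\eta$.

Fix a node $i$ and a cell $I$ of length $h=h_k\le\min\{1,1/K\}$. Implied constants below depend only on $k$, $a$ and the network. Let $t'$ be the first event of $i$ in $I$, or the right endpoint if there is none.

On $[t_0,t')$ we have $U_i(t)=e^{-a(t-t_0)}W_{\sigma_t}$ for fixed bounded vectors $W_u$. By (9), this part of the cell changes $\xi_i$ by $O(h^2)$. On the rest of the cell $\tau_i(t)\in I$, and so
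$$X_j(\tau_i(t))=\xi_j(t_0)v(\tau_i(t))+O(h).$$
It follows that
$$\xi_i(t_0+h)=\xi_i(t_0)-c\sum_ug_u\,(H(u)\xi(t_0))_i+O(h^2),$$
where $g_u$ is the integral in (10) taken over $[t',t_0+h]$. By (9) and (10),
$$-2h^2\le g_u\le|\{t\in I:\sigma_t=u\}|.$$
Therefore $\xi(t_0+h)\ge\Pi_I(\xi(t_0))-O(h^2)\mathbf1$.

We also have $y(t_0+h)=\Pi_I(y(t_0))+O(h^2)$, and $y_i\ge e^{-Kk}$ on $I$. Hence there is a constant $C_k$ such that, for $0\le\rho\le1$,
$$\xi(t_0)\ge\rho\,y(t_0)\quad\Longrightarrow\quad\xi(t_0+h)\ge(\rho-C_kh^2)\,y(t_0+h).$$
Choose $h_k$ with $C_kh_k\le2^{-k-1}$. Starting from $\rho=1$, the total loss over all cells is at most $1/2$. ∎

**Theorem 1.** Let $a>\alpha_B$.

1. For every rule there are a smooth linear time-varying $f\in\mathcal Q_a$ on $\mathbb R^2$ and initial data such that $\limsup_{t\to\infty}\mathbb E\|\hat x(t)\|^2=\infty$. In particular, $\alpha_E\le\alpha_B$.
2. For every $R>0$ there are an autonomous, globally Lipschitz $f\in\mathcal Q_a$ in some dimension, a time $T$, and initial data with $\|\hat x_i(0)\|=1$, such that $\mathbb E\|\hat x(T)\|^2\ge R$ for every measurable choice of locally finite event times. This includes choices made with full knowledge of $f$ and $\sigma$.

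*Proof.* [Case (1).] We use (8) with $v=(\cos\theta,\sin\theta)$, where $\theta$ is random and $\theta(0)=0$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

Divide a cell of length $h$ at the points $t_l=t_0+lh/M$, $0\le l\le M$, and put $\gamma=M^{-1/4}$. Take independent uniform signs $\omega_l$, fresh for each cell and independent of $\sigma$. Set
$$\theta(t)=\theta(t_l)+\gamma\,\omega_{l+1}\,\chi\big(M(t-t_l)/h\big),\qquad t_l\le t\le t_{l+1}.$$

Fix the path of $\sigma$, the signs of earlier cells, a node $i$ and a mode $u$. Since $\chi$ vanishes near $0$, the events up to and including $t_l$ are determined by $\omega_1,\dots,\omega_l$. Define $\varphi_0=\theta(t_0)-\theta(\tau_i(t_0))$ and
$$\varphi_{l+1}=\begin{cases}0&\text{if $i$ has an event in }(t_l,t_{l+1}],\\ \varphi_l+\gamma\omega_{l+1}&\text{otherwise.}\end{cases}$$
Let $r\in[t_l,t_{l+1}]$. If $i$ has an event in $(t_l,r]$, then $|\theta(r)-\theta(\tau_i(r))|\le\gamma$. Otherwise this angle differs from $\varphi_l$ by at most $2\gamma$. In both cases,
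$$v(r)^\top v(\tau_i(r))\ge\cos\varphi_l-2\gamma.$$

An event can only raise the cosine, so $\cos\varphi_{l+1}\ge\cos(\varphi_l+\gamma\omega_{l+1})$. Define
$$Z_0=\cos\varphi_0,\qquad Z_{l+1}=Z_l\cos\gamma-\omega_{l+1}\sin\gamma\,\sin\varphi_l.$$
By induction, $\cos\varphi_l\ge Z_l$. Since $\omega_{l+1}$ is independent of the earlier signs,
$$\mathbb EZ_l^2\le1,\qquad\mathbb EZ_lZ_{l+j}=(\cos\gamma)^j\,\mathbb EZ_l^2.$$
Let $w_l\le h/M$ be the time spent in mode $u$ during $[t_l,t_{l+1}]$. The integral in (10) is at least $\sum_lw_lZ_l-2\gamma h$, and
$$\mathbb E\Big|\sum_lw_lZ_l\Big|^2\le\frac{2h^2}{M(1-\cos\gamma)}\longrightarrow0\qquad(M\to\infty).\tag{11}$$
So (10) holds with probability tending to one.

Likewise, $\mathbb E\,v(t_l)^\top v(t_{l+j})=(\cos\gamma)^j$. For fixed $t$, the integral in (9) is thus within $\gamma h$ of a sum that obeys the bound (11). That integral is $1$-Lipschitz in $t$, so it suffices to control it on a fixed finite grid. Hence (9) also holds with probability tending to one.

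These estimates are uniform in the path and the earlier signs. Choose $M=M_k$ so that (9) or (10) fails somewhere in $[k-1,k]$ with probability at most $2^{-k-1}$. Let $\mathcal G$ be the event that neither ever fails. For each path, $\mathcal G$ has probability at least $1/2$.

Averaging over the path only, define
$$Y_k=\frac{\mathbb E_\sigma[\|y(k)\|^21_{\mathcal G}]}{\mathbb E_\sigma\|y(k)\|^2}\in[0,1].$$
By Fubini's theorem, the mean of $Y_k$ over the signs is at least $1/2$. By the reverse Fatou lemma, some sign sequence has $\limsup_kY_k\ge1/2$. Fix it. For the resulting deterministic $f$, Lemma 2 gives
$$\mathbb E\|\hat x(k)\|^2\ge\tfrac14Y_k\,e^{2ak}\,\mathbb E\|y(k)\|^2.$$
This is unbounded, because $a>\alpha_B$.

[Case (2).] Take $a'\in(\alpha_B,a)$ and an integer $T$ with $e^{2a'T}\mathbb E\|y(T)\|^2\ge8R$. Choose $J$ so that the paths with at most $J$ jumps in $[0,T]$ contribute at least half of $\mathbb E\|y(T)\|^2$. Use (8) with $a'$ in place of $a$, and with
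$$v(t)=d^{-1/2}(\cos\nu_lt,\ \sin\nu_lt)_{l=1}^d\in\mathbb R^{2d},\qquad\nu_l=2^ld.$$
The integral of $v$ over any interval has norm at most $1/d$. For all $\tau$ and $h>0$,
$$\int_\tau^{\tau+h}v(r)^\top v(\tau)\,dr=\frac1d\sum_l\frac{\sin\nu_lh}{\nu_l}\ge-\frac1d\sum_{\nu_lh>\pi}\frac1{\nu_l}\ge-\frac hd.$$

On a path with at most $J$ jumps, the times in a cell with $\sigma_r=u$ form at most $J+1$ intervals. So the left side of (9) is at most $(J+1)/d$. For (10), split each interval at the events of node $i$. Apply the first estimate to its initial piece and the second to the other pieces. The left side of (10) is then at least $-(J+2)/d$. For large $d$, Lemma 2 applies to all these paths and all event times, and gives $\mathbb E\|\hat x(T)\|^2\ge R$.

It remains to remove the time dependence. Add a clock coordinate $\vartheta$, and consider
$$g(x,\vartheta)=(A(\vartheta/V)x,\ V)\quad\text{on}\quad\Omega=\{\|x\|\le e^{(a'+K)T}\}\times[0,VT].$$
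For large $V$, the symmetric part of the Jacobian of $g$ is at most $\frac{a+a'}2I$ on the compact convex set $\Omega$. Thus $a\,\mathrm{id}-g$ is Lipschitz and strongly monotone there, and $\mathrm{id}-\mu(a\,\mathrm{id}-g)$ is nonexpansive for small $\mu>0$.

By Kirszbraun's theorem [11], a nonexpansive map defined on a subset of Euclidean space has a nonexpansive extension to the whole space. Call this extension $\mathcal N$. Then $f=a\,\mathrm{id}-(\mathrm{id}-\mathcal N)/\mu$ is globally Lipschitz, belongs to $\mathcal Q_a$, and equals $g$ on $\Omega$. Start the target at the origin and every node at $(v(0),0)$. By (3) and uniqueness, on $[0,T]$ the target is $(0,Vt)$ and the nodes are $(x_i(t),Vt)$. The errors are unchanged. ∎

**Remark 1.** For bounded initial errors, the stability estimate of [2] is uniform over $f\in\mathcal Q_a$ and over the dimension. Part (2) shows that above $\alpha_B$ no such uniform estimate is possible, even with event times designed separately for each autonomous $f$.

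## 4. Static, reversible and general switching

We bound $\alpha_B$ by the decay rate across the weakest cut, and then compare that rate with $\lambda$. For a nonempty set $S$ of nodes, let $w_S(u)=\mathbf1_S^\top H(u)\mathbf1_S$. This is the number of edges leaving $S$, plus $\epsilon$ times the number of pinned nodes in $S$. Let $-\beta_S<0$ be the Perron eigenvalue of $Q-c\operatorname{diag}(w_S)$, and put $\beta=\min_S\beta_S$.

If $i$ minimizes $y_i$ over $S$, then $(H(u)y)_i\le w_S(u)y_i$. Hence
$$\min_{i\in S}y_i(t)\ge\exp\Big(-c\int_0^tw_S(\sigma_r)\,dr\Big).$$
By the Feynman–Kac formula and positivity of the Perron vector, the mean of the right side is at least a positive constant times $e^{-\beta_St}$. Jensen's inequality and Theorem 1 give
$$\alpha_E\le\alpha_B\le\beta.\tag{12}$$

Next we use sorted gaps, as in [9]. For $z\ge0$ define
$$g_S(z)=\Big(\min_{i\in S}z_i-\max_{i\notin S}z_i\Big)^+,$$
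where an empty maximum is $0$. Order the entries as $z_{(1)}\ge\dots\ge z_{(m)}\ge z_{(m+1)}=0$, and let $S_k$ contain the first $k$ nodes. Then $g_{S_k}(z)=z_{(k)}-z_{(k+1)}$, and all other $g_S(z)$ vanish. We need three facts.

First, $z=\sum_kg_{S_k}(z)\mathbf1_{S_k}$. The triangle and Cauchy–Schwarz inequalities give
$$\|z\|^2\le\frac{m(m+1)}2\sum_Sg_S(z)^2.\tag{13}$$

Second, let $M$ be symmetric, with nonpositive off-diagonal entries and nonnegative row sums. Then
$$z^\top Mz=\sum_{i<j}|M_{ij}|(z_i-z_j)^2+\sum_i(M\mathbf1)_iz_i^2\ \ge\ \sum_Sg_S(z)^2\,\mathbf1_S^\top M\mathbf1_S,\tag{14}$$
because each $|z_i-z_j|$ and each $z_i$ is a sum of nonnegative gaps.

Third, the map $z\mapsto(g_S(z))_S$ is continuous. On each cone with a fixed ordering of the entries, it is a difference operator of norm at most $2$. Splitting a segment among these cones gives
$$\sum_S(g_S(z)-g_S(z'))^2\le4\|z-z'\|^2.\tag{15}$$

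**Theorem 2.** For every network of Section 2, the following hold.

1. If $N=1$, then $\alpha_E=\alpha_P=\alpha_L=c\lambda_{\min}(H)$.
2. If $\sigma$ is reversible, then $\alpha_E\le4m(m+1)\,\alpha_L$.
3. In general, $\alpha_E\le43Nm(m+1)\,\alpha_L$.

*Proof.* [Case (1).] Here $\lambda=c\lambda_{\min}(H)$, and $H$ has a corresponding eigenvector with $0\le\phi\le\mathbf1$. The function $e^{-\lambda t}\phi$ solves the differential equation in (7). By order preservation $y(t)\ge e^{-\lambda t}\phi$, so $\alpha_B\le\lambda$. The choice $P=I$ gives $\alpha_L\ge\lambda$. Now apply (4), Lemma 1 and Theorem 1.

[Case (2).] For scalar or vector functions of the mode, write
$$\|\psi\|_\pi^2=\sum_u\pi_u\|\psi(u)\|^2,\qquad\mathcal E(\psi)=\tfrac12\sum_{u\ne u'}\pi_uq_{uu'}\|\psi(u)-\psi(u')\|^2.$$
By reversibility, $\mathcal K$ and $Q-c\operatorname{diag}(w_S)$ are self-adjoint for $\|\cdot\|_\pi$. Take a nonzero $\phi\ge0$ with $\mathcal K\phi=-\lambda\phi$, and put $\psi_S(u)=g_S(\phi(u))$. Apply the Rayleigh principle, then (14) and (15), and finally (13):
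$$\begin{aligned}\beta\sum_S\|\psi_S\|_\pi^2&\le\sum_S\Big[c\sum_u\pi_uw_S(u)\psi_S(u)^2+\mathcal E(\psi_S)\Big]\\&\le c\sum_u\pi_u\phi(u)^\top H(u)\phi(u)+4\mathcal E(\phi)\\&\le4\lambda\|\phi\|_\pi^2\le2m(m+1)\lambda\sum_S\|\psi_S\|_\pi^2.\end{aligned}$$
Thus $\beta\le2m(m+1)\lambda$. Combine this with (12) and Lemma 1.

[Case (3).] Kill the chain at rate $cw_S(\sigma_t)$. Its Green matrix $G=(c\operatorname{diag}(w_S)-Q)^{-1}$ is nonnegative and has spectral radius $1/\beta_S$. Its diagonal entries are therefore at most $1/\beta$. The strong Markov property gives $G_{uu'}\le G_{u'u'}$, so the mean lifetime is at most $N/\beta$ from every mode. With $T=2N/\beta$, Markov's inequality yields
$$\mathbb E\Big[\exp\Big(-c\int_0^Tw_S(\sigma_t)\,dt\Big)\,\Big|\,\sigma_0=u\Big]\le\tfrac12.\tag{16}$$

The matrix $\Phi(t)$ is nonnegative, with row and column sums at most $1$. Put $z(t)=\Phi(t)\mathbf1_S\in[0,1]^m$ and $e(t)=|S|-\|z(t)\|^2$. Then
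$$e\ge\sum_iz_i(1-z_i),\qquad\dot e=2c\,z^\top H(\sigma_t)z\ge0.$$
If $e(T)<3/16$, no coordinate enters $[1/4,3/4]$ during $[0,T]$. By continuity, $z_i>3/4$ on $S$ and $z_i<1/4$ off $S$, so that $\dot e\ge cw_S/2$. In all cases, therefore,
$$e(T)\ge\frac3{16}\Big[1-\exp\Big(-c\int_0^Tw_S(\sigma_t)\,dt\Big)\Big].$$
By (16), the mean of $e(T)$ is at least $3/32$ from every initial mode.

The matrix $M=I-\Phi(T)^\top\Phi(T)$ satisfies the hypotheses of (14), and $\mathbf1_S^\top M\mathbf1_S=e(T)$. For every fixed $z\ge0$, (13) and (14) now give
$$\mathbb E\big[\|\Phi(T)z\|^2\mid\sigma_0=u\big]\le\Big(1-\frac3{16m(m+1)}\Big)\|z\|^2.$$
Iterate by the Markov property and compare with the square of (5). This gives $2\lambda T\ge3/(16m(m+1))$, that is, $\beta\le\frac{64}3Nm(m+1)\lambda$. The claim follows from (12) and $\lambda\le2\alpha_L$. ∎

**Remark 2.** On a static network, the critical coupling strength for the class $\mathcal Q_a$ is exactly $a/\lambda_{\min}(H)$. No rule lowers it, whatever its event rate.

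## 5. Examples

We now show that both orders in Theorem 2 are attained. Let $m=2\ell\ge4$ and $\epsilon=1$. Divide the path $1,\dots,m$ into *blocks* $\{2k-1,2k\}$, and call $2k-1$ the *head* of block $k$.

The edge inside each block is always present. There are two configurations, $j=1,2$, with matrices $H_1,H_2$. In configuration $j$, the head of block $k$ is linked to node $2k-2$ exactly when $k\equiv j\pmod2$. For $k=1$ this means that node $1$ is pinned. Such a block is *receiving*, and the other blocks are *sending*.

Let $N\ge2$ be even. The chain runs cyclically through its $N$ states, leaving each at rate $q$. The first $N/2$ states use configuration 1, and the others use configuration 2. For $N=2$ the chain is reversible. A *round* is a maximal interval with a constant configuration. After the first round, the lengths are independent copies of a sum $\Delta$ of $N/2$ independent exponential variables of rate $q$.

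The *pause rule* with parameters $b,B>0$ is the threshold rule with one change:

> After sampling at the start of a round, the head of each sending block ignores its threshold for a time $B/c$, or until the round ends if that is sooner. It then samples again.

Each head sees the start of a round, because its own link or pin changes. The rule is therefore local. It is Zeno-free by the argument following (3).

Waiting times are a standard way to exclude Zeno behavior; see, for example, [12]. Here the pause has another purpose. A sending head has usually just reached agreement with its partner, so it holds an input close to zero. It acts as a temporary leader for the next block, and the target is relayed along the path instead of diffusing along it.

**Theorem 3.** For this network, the following hold.

1. For every $c>0$,
$$\alpha_P\le\frac{12q}{N(m^2-4)},\qquad\alpha_E\le\frac q2.$$
2. Let $0<a<q/2$ and $b>0$. There are $B$ and $c_0$, depending only on $a,b,q,N$, such that the pause rule makes (1) stable for all $c\ge c_0$ and all $f\in\mathcal Q_a$.

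Consequently $\alpha_E\to q/2$ as $c\to\infty$, and
$$\liminf_{c\to\infty}\frac{\alpha_E}{\alpha_P}\ge\frac{N(m^2-4)}{24}.$$

*Proof.* [Case (1).] Take $f(x)=ax$ and $\hat x(0)=\mathbf1$. With probability $e^{-qt}/N$, the chain stays in state $N$ during $[0,t]$. No node is then pinned, and all inputs vanish for any event times. So $\mathbb E\|\hat x(t)\|^2\ge e^{(2a-q)t}/N$, which proves $\alpha_E\le q/2$.

Let $0<\mu<\min\{\lambda,q\}$ and take $p$ from (6). The process $e^{\mu t}p(\sigma_t)^\top\Phi(t)\mathbf1$ is a nonnegative supermartingale. Start the chain in state 1 and stop it after $2r$ rounds. Optional stopping shows that $\mathbf1^\top(A_2A_1)^r\mathbf1$ is bounded in $r$, where
$$A_j=\mathbb E\big[e^{\mu\Delta}e^{-c\Delta H_j}\big].$$
The nonnegative matrix $A_2A_1$ therefore has spectral radius at most $1$.

Define $\phi_j$ on block $k$ to be $k-1$ if that block is receiving in configuration $j$, and $k$ otherwise. Then $H_j\phi_j=0$, and hence
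$$A_j\succeq(1-\mu/q)^{-N/2}\,\frac{\phi_j\phi_j^\top}{\|\phi_j\|^2}.$$
The spectral radius of a product of two positive semidefinite matrices is monotone in each factor. It follows that
$$e^{N\mu/q}\le(1-\mu/q)^{-N}\le\Big(\frac{\|\phi_1\|\,\|\phi_2\|}{\phi_1^\top\phi_2}\Big)^2.$$
We have $\phi_1^\top\phi_2=2\sum_kk(k-1)=m(m^2-4)/12$ and $\|\phi_1-\phi_2\|^2=m$. Thus $\|\phi_1\|\|\phi_2\|\le\phi_1^\top\phi_2+m/2$, and the ratio in parentheses is at most $1+6/(m^2-4)$. This gives $\mu\le12q/(N(m^2-4))$. Since this bound is less than $q$, it also bounds $\lambda$. Lemma 1 completes this case.

[Case (2).] Consider a round that starts at time $T$ and has length $\Delta$. At its start, put
$$R_k=\max\{\|\hat x_{2k-1}\|,\|\hat x_{2k}\|\},\qquad d_k=\|\hat x_{2k}-\hat x_{2k-1}\|,$$
and set $R_0=d_0=R_{\ell+1}=0$. Each connected component consists of a sending block $k-1$ and a receiving block $k$. For $k=1$, the target replaces the sending block and plays the part of its head. For $k=\ell+1$, the receiving block is absent.

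Fix one component, and write
$$Z=R_{k-1}+Bd_{k-1},\qquad X_i(t)=e^{-at}\hat x_i(T+t),\qquad n_i=\|X_i\|,\qquad F=\frac cb\,e^{-bT}.$$

We first bound the errors. During the pause, the sending head holds an input of norm $cd_{k-1}$, so its $n_i$ is at most $Z$. Every node that is not pausing satisfies, almost everywhere,
$$\dot n_i\le-c\sum_{i'\sim i}(n_i-n_{i'})+ce^{-b(T+t)},\tag{17}$$
where the target counts as a neighbor with $n_0=0$. The last term has integral at most $F$.

The nodes other than the sending head form a path of at most three nodes, grounded at that head. Its grounded Laplacian $H_0$ has least eigenvalue at least $2-2\cos(\pi/7)>1/6$. Thus $e^{-tH_0}$ is nonnegative and $e^{-tH_0}\mathbf1\le\min\{1,2e^{-t/6}\}\mathbf1$. During the pause, apply the comparison principle to $n_i-Z$, which is initially at most $R_k$. After the pause, (17) holds at all nodes, so $\max_in_i$ grows only through the forcing term. For all $t\le\Delta$ we obtain
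$$\max_in_i(t)\le Z+2e^{-\min\{ct,B\}/6}R_k+F.\tag{18}$$

Next we bound the disagreement. Let $W^2$ be the sum of $\|X_i-X_{i'}\|^2$ over the edges of the component, counting a pin as an edge to $X_0=0$. There are at most three edges, so $W\le4\max_in_i$. Let $\mathcal B$ be the edge–node incidence matrix, with the target's column removed. For these short paths, $\mathcal B\mathcal B^\top\succeq I/6$. Applying Definition 1 on each edge gives, after the pause,
$$\dot W\le-\frac c6W+4ce^{-b(T+t)}.$$
Together with (18), this yields, whether or not the round outlasts the pause,
$$W(\Delta)\le4e^{-(c\Delta-B)^+/6}(Z+2R_k)+8F.\tag{19}$$

For $0<\rho<1$, define at the start of each round
$$V=\max\Big\{\max_{k\text{ sending}}\rho^k(R_k+Bd_k),\ \max_{k\text{ receiving}}\rho^{k+2}R_k\Big\}.$$
In the component above, $\rho^kZ\le\rho V$ and $\rho^kR_k\le\rho^{-2}V$. At the end of the round, block $k$ becomes sending and has weight $\rho^k$. Block $k-1$ becomes receiving and has weight $\rho^{k+1}$. Each therefore contributes at most $\rho^ke^{a\Delta}[\max_in_i(\Delta)+BW(\Delta)]$ to the next value $V'$. By (18) and (19),
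$$V'\le e^{a\Delta}\big[\Psi(\Delta)V+(1+8B)F\big],\tag{20}$$
where
$$\Psi(\Delta)=\rho+2\rho^{-2}e^{-\min\{c\Delta,B\}/6}+12B\rho^{-2}e^{-(c\Delta-B)^+/6}.$$

Choose $0<\delta<\min\{b,\,q/2-a\}$. Then $\Lambda=\|e^{(a+\delta)\Delta}\|_{L^2}$ is finite. Put $\rho=1/(4\Lambda)$, and choose $B$ with $2\rho^{-2}e^{-B/6}\le\rho$. As $c\to\infty$, the variable $\Psi(\Delta)$ converges boundedly and almost surely to a constant at most $2\rho$. So there is a $c_0$, independent of $m$ and $f$, with
$$\|e^{(a+\delta)\Delta}\Psi(\Delta)\|_{L^2}\le\tfrac34\qquad(c\ge c_0).$$

Let round $r$ start at $T_r$, with $T_0=0$. Let $V_r$ be the value of $V$ at that time, and put $U_r=e^{\delta T_r}V_r$. The first round is stochastically no longer than $\Delta$, so $U_1\in L^2$. For $r\ge1$, the length of round $r$ is independent of $(U_r,T_r)$. Hence (20) gives a constant $C$ such that
$$\|U_{r+1}\|_{L^2}\le\tfrac34\|U_r\|_{L^2}+C\|e^{-(b-\delta)T_r}\|_{L^2}.$$
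The last term decays geometrically, so $\sum_r\|U_r\|_{L^2}<\infty$.

Finally, (18) shows that throughout round $r$,
$$e^{\delta t}\|\hat x_i(t)\|\le e^{(a+\delta)(T_{r+1}-T_r)}\Big[3\rho^{-\ell-3}U_r+\frac cb\,e^{-(b-\delta)T_r}\Big].$$
Summing the $L^2$ norms over $r$ gives $\mathbb E\sup_te^{2\delta t}\|\hat x(t)\|^2<\infty$, which implies stability. ∎

**Remark 3.** Take $N=2$, $q=1$ and $a=0.4$. For every even $m\ge6$, persistent coupling fails for $f(x)=0.4x$ at every coupling strength. The pause rule stabilizes all of $\mathcal Q_{0.4}$, with one coupling strength for all even $m\ge4$.

## 6. Strength, limitations and future research

The upper bounds allow centralized decisions, unlimited event rates and advance knowledge of the switching. The matching examples need only local measurements on a graph of degree at most two. By Lemma 1, the large gains cannot come from a better Lyapunov function for persistent coupling, since that can improve (2) by a factor of at most two.

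There are three limitations.

First, the margins are worst cases over the QUAD class. The maps in Theorem 1 have large Lipschitz constants, and in part (1) these are unbounded in time. The theorem does not determine the best margin for a single known $f$, or under a prescribed Lipschitz bound.

Second, we treat the sampling scheme (1) with undirected graphs and identity inner coupling. Broadcast schemes such as that of [4], model-based holds and general inner coupling matrices are not covered.

Third, the constants are not optimized, and we do not determine $\alpha_E$ for every switching network. The examples require a large coupling strength, and our bound on their transient is exponential in $m$. The number of events needed to realize the gain remains to be studied.

## 7. Conclusions

For undirected networks with identity inner coupling, and over the whole QUAD class, the margin certified by Lu, Han and Chen is optimal among all non-anticipating rules when the network is static. Under Markovian switching, event times can achieve stability that persistent coupling cannot achieve at any coupling strength. The largest possible gain is of order $m^2$ for reversible chains and of order $Nm^2$ for general chains.
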